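# On a Virtual Network Function Placement and Routing problem with simple paths: constant-factor approximation and the congestion it requires

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Virtual Network Function placement problem of Addis, Carello, De Bettin and Gao. Links and services are capacitated, every demand must cross a service on a single simple path, and the number of services is minimized. We consider undirected networks in which no demand exceeds the capacity of any link. For every fixed $\varepsilon>0$ we give a randomized polynomial algorithm that installs $O(\varepsilon^{-2})$ times the optimal number of services. It loads each service by at most $1+\varepsilon$ times its capacity plus one demand, and each link by $O(\log n\,(\log\log n)^4)$ times its capacity, where $n$ counts nodes and demands. We also prove that, unless NP ⊆ BPP, every constant-factor algorithm needs link congestion $\Omega(\log n)$, even with unit demands and uncapacitated services. The congestion at which the problem becomes approximable within a constant is thus determined up to a power of $\log\log n$.

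## 1 Introduction

Network Functions Virtualization replaces dedicated appliances, such as firewalls and proxies, with software running on servers attached to the network nodes. The operator has to decide where to install these Virtual Network Functions (VNFs, or services) and how to route the traffic through them. The two decisions interact: with fewer services the detours are longer and use more bandwidth.

Addis, Carello, De Bettin and Gao [1] isolate a basic version of this problem, called VNFP-SP. There is one type of service, links and services are capacitated, and each demand follows one simple path. They prove that feasibility is NP-complete with either kind of capacity alone. An efficient algorithm for general instances must therefore exceed the capacities. How much extra capacity does it need to come within a constant factor of the optimal number of services?

We answer this question for undirected networks, up to a power of $\log\log n$, under the assumption that every demand fits on every link. The assumption holds automatically in the formulations of [1], where all links have the same capacity. Table 1 summarizes the results.

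| Network | Link congestion allowed | Approximation of the number of services |
|---|---|---|
| Directed | any | no constant factor unless P = NP (reduction of [1]) |
| Undirected | $c\log n$, with $c=c(\gamma)>0$ | no factor $\gamma$ unless NP ⊆ BPP (Theorem 3.2) |
| Undirected | $O(\log n\,(\log\log n)^4)$ | constant factor, with service load at most $(1+\varepsilon)q+d_{\max}$ (Theorem 3.1) |

Table 1: Summary of approximability results ($q$ is the service capacity and $d_{\max}$ the largest demand)

The simple path constraint drives both results. A demand cannot visit a distant service and come back the same way, as the articulation point bound of [1] already shows. It must go around a cycle. If all available cycles are long, detours are expensive, and this gives the lower bound. For the algorithm, we show that when many demands compete for the same locations, their paths combine into cycles made of $O(\log n)$ pieces, along which they can share services.

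The paper is organized as follows. Section 2 reviews related work. Section 3 defines the problem, states the results and gives two properties of simple paths. Section 4 proves the lower bound. Section 5 presents a linear relaxation and the algorithm that rounds it, and Section 6 analyzes one round of the algorithm. Section 7 concludes.

## 2 Related work

We group the closest results according to whether they account for link capacities.

Without link capacities, Cohen et al. [10] give constant-factor bicriteria algorithms for a model with installation and distance costs. Lukovszki, Rost and Schmid [15] give a logarithmic approximation for capacitated services with bounded route length, and prove that it is tight. In both models a route may revisit nodes.

With link capacities, the closest work is that of Charikar, Naamad, Rexford and Zou [9]. They allow splittable demands routed on walks, and serve a $1-\delta$ fraction of each demand at $O(\delta^{-2}\log n)$ times the optimal cost. They prove logarithmic hardness for directed graphs and Vertex Cover hardness for undirected ones. Our relaxation is the simple path analogue of theirs, and the last sampling step of our algorithm is essentially their rounding. For a single commodity, Andreev et al. [5] locate the optimal number of sources with congestion $O(\log^2 n\log\log n)$, using a tree decomposition of the network. Such a reduction does not preserve simple paths through a service. For VNFP-SP itself, [1, 2] study complexity and exact formulations. We know of no earlier constant-factor approximation for it with capacitated links, even with polylogarithmic congestion.

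Our proofs adapt several known ideas:

- the girth argument for greedy spanners [4] and ball growing [7];
- double sampling [12] and the fingerprint method of Kleitman and Winston [13];
- sampling in rounds, as in Varadarajan's work on geometric covering [20];
- Räcke's passage from lengths to congestion by duality [16].

The lower bound starts from the Set Cover graph of [1, 15]. It randomizes this graph in the spirit of [6, 19].

## 3 Problem description and properties

The network is a simple undirected graph $G=(N,E)$ with link capacities $u_e$. Each node of a given set $N_0\subseteq N$ can host one service of capacity $q$. Each demand $k\in D$ has distinct terminals $o_k,t_k$ and a bandwidth $d_k$ with $0<d_k\le q$.

A solution selects $S\subseteq N_0$ and gives each demand a service $v\in S$ and a simple $o_k$–$t_k$ path through $v$. A demand loads the links of its path and its own service only. OPT is the minimum of $|S|$ over the solutions that respect all capacities. A solution has *congestion* $B$ if each link $e$ has load at most $Bu_e$. We write $n=|N|+|D|$ and $d_{\max}=\max_k d_k$.

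### 3.1 Main results and general remarks

**Theorem 3.1.** Fix $\varepsilon\in(0,1)$. There is a randomized algorithm with expected polynomial running time that, given a feasible undirected instance with $d_{\max}\le\min_e u_e$, returns a solution with

1. at most $O(\varepsilon^{-2})\cdot\mathrm{OPT}$ services;
2. load at most $(1+\varepsilon)q+d_{\max}$ on every service;
3. congestion $O(\log n\,(\log\log n)^4)$, where the constant depends on $\varepsilon$.

**Theorem 3.2.** For every constant $\gamma\ge1$ there is $c>0$ such that, unless NP ⊆ BPP, no randomized polynomial algorithm finds a solution with at most $\gamma\cdot\mathrm{OPT}$ services and congestion $c\log n$ on every feasible undirected instance. This holds even if $d_k=u_e=1$, $N_0=N$, services are uncapacitated, and the algorithm may split demands among simple paths.

**Remark 3.1.** Replacing each link by two opposite arcs of capacity $u_e$, as in the symmetric graphs of [1], changes congestion by a factor of at most two. Both theorems therefore hold in that model. Symmetry cannot be dropped: on directed graphs, the reduction in [1, Theorem 4.3] encodes Set Cover without using any capacity.

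### 3.2 Simple paths and articulation points

**Definition 3.1.** For a subgraph $H$ and distinct nodes $a,b$ of $H$, let $I_H(a,b)$ be the set of nodes lying on simple $a$–$b$ paths of $H$.

By Menger's theorem, a node $c\notin\{a,b\}$ of $H$ belongs to $I_H(a,b)$ if and only if, for every node $x\ne c$, it is connected to $\{a,b\}\setminus\{x\}$ in $H-x$.

**Property 3.1.** If $a',b'\in I_H(a,b)$ are distinct, then $I_H(a',b')\subseteq I_H(a,b)$.

*Proof.* Let $c\in I_H(a',b')$ and $x\neq c$. In $H-x$, the node $c$ reaches one of $a',b'$, which in turn reaches one of $a,b$. ■

**Property 3.2.** If $H$ is a union of simple $o$–$t$ paths, its nodes have a linear order $\prec$ such that $a\prec c\prec b$ implies $c\in I_H(a,b)$.

*Proof.* Unless $H$ is a single link, $H+ot$ is biconnected. It therefore has an $st$-numbering [14]: an order from $o$ to $t$ in which every other node has an earlier and a later neighbor. Proper initial and final segments of this order are connected in $H$. If $x\succ c$, then $c$ reaches $a$ among the nodes before $x$. If $x\prec c$, it reaches $b$ among the nodes after $x$. ■

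When links have lengths, we bound the length of a simple path in $H$ by the total length of $H$.

## 4 Problem complexity

In this section we prove Theorem 3.2. We start from a standard bounded form of Set Cover hardness, and recall its derivation because we need all of its parameters.

**Property 4.1.** For every $\gamma\ge1$ there are constants $\nu\ge2$ and $\beta>0$ with the following property. Consider an integer $\tau$ and a system of nonempty sets on $m$ elements, in which each set has at most $\nu$ elements and each element lies in between 1 and $\nu$ sets. It is NP-hard to distinguish between:

- (yes) some $\tau$ sets cover all the elements;
- (no) any $2\gamma\tau$ or fewer sets leave at least $\beta m$ elements uncovered.

*Proof.* A Label Cover instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge. An edge is satisfied if $\pi_e$ sends its left label to its right label. For every $\eta>0$, it is NP-hard to distinguish satisfiable instances from those in which at most an $\eta$ fraction of the edges can be satisfied. This holds with constant alphabet, on biregular graphs of constant degree [17, 11].

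Replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph. This preserves the value and makes the graph regular. Let $\tau$ be its number of vertices, and take $\eta=1/(256\gamma^2)$.

The elements are the pairs $(e,x)$ with $x\in\{0,1\}^\Sigma$. There is one set for each vertex and label, containing elements of the incident edges. A left vertex with label $a$ covers $(e,x)$ if $x_{\pi_e(a)}=1$. A right vertex with label $b$ covers it if $x_b=0$. A satisfying labeling gives a cover with $\tau$ sets.

In the other case, view $2\gamma\tau$ sets as lists of labels. At most $\tau/4$ lists have more than $8\gamma$ labels, and they touch at most half of the edges. Choosing random labels from the lists shows that the remaining edges with a consistent pair of listed labels form at most a fraction $64\gamma^2\eta=1/4$ of all edges. So a quarter of the edges have no consistent pair. On each of them, the indicator vector of the right list gives an uncovered element. Take $\beta=2^{-|\Sigma|}/4$. ■

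*Proof of Theorem 3.2.* Let $\omega=\lceil 8\nu2^\nu/\beta\rceil$. Make $m$ copies of each set and $\omega m$ copies of each element. For each set containing an element, join each copy of the element to one uniformly random copy of the set, independently. Call this bipartite graph $\Gamma$.

The network has one node for each set copy. For each element copy it has two nodes, both adjacent to the neighbors of that copy in $\Gamma$, and a unit demand between them. Links have unit capacity. There are at most $2\nu\omega m^2$ links, and $n=\Theta(m^2)$.

In the yes case, install services on all copies of the $\tau$ covering sets. The demands use link-disjoint paths with two links, so $\mathrm{OPT}\le\tau m$.

In the no case, let $\mu=\beta2^{-\nu}\omega m^2$. Two facts hold with probability $1-o(1)$.

*Every family $X$ of at most $\gamma\tau m$ set copies misses the neighborhoods of at least $\mu/2$ element copies.* At most $2\gamma\tau$ sets have half or more of their copies in $X$, and these sets leave $\beta m$ elements uncovered. Each copy of such an element avoids $X$ with probability at least $2^{-\nu}$, independently. The claim thus fails for $X$ with probability at most $e^{-\mu/8}\le e^{-\nu m^2}$. There are at most $2^{\nu m^2}$ families $X$.

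*At most $\mu/4$ element copies lie on cycles of $\Gamma$ of length at most $2g$, where $g=\lfloor\log m/(2\log(\nu^2\omega))\rfloor$.* A cycle of length $2h$ projects to one of at most $m\nu^{2h}$ closed walks of the set system. The copies can be chosen in at most $(\omega m)^hm^h$ ways, and the required edges are present with probability at most $m^{-2h}$. The expected number of element copies on short cycles is therefore at most $\sum_{h\le g}hm(\nu^2\omega)^h\le g^2m^{3/2}=o(\mu)$.

Consider a solution with at most $\gamma\tau m$ services. Form $X$ from the services on set copies, together with one neighbor of each service placed on a terminal. At least $\mu/4$ demands lie on no short cycle and have no service on their terminals or on the adjacent nodes.

A simple path serving such a demand has more than two links, so its second and second-to-last nodes are distinct set copies. The part between them projects to a walk of $\Gamma$ that avoids the element copy of the demand. This yields a cycle through that copy, no longer than the path. The path therefore has more than $2g$ links, and some link has load at least
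$$\frac{(\mu/4)\,2g}{2\nu\omega m^2}=\frac{\beta g}{\nu2^{\nu+2}}=\Omega(\log n).$$
For small enough $c$, an algorithm as in the theorem would distinguish the two cases. ■

## 5 Mathematical formulation

### 5.1 The continuous relaxation

Let $y_v$ represent the installation of a service on $v\in N_0$. For each simple $o_k$–$t_k$ path $P$ through $v$, let $f_{kvP}\ge0$ be the fraction of demand $k$ that follows $P$ and is served at $v$. Put
$$z_{kv}=\sum_Pf_{kvP},\qquad \varphi_{ve}=\sum_kd_k\sum_{P\ni e}f_{kvP},\qquad m_k=\sum_v z_{kv}.$$
The relaxation minimizes $\sum_vy_v$ subject to $m_k=1$ for all $k$ and, with $\lambda=1$,
$$z_{kv}\le y_v\le1,\qquad \sum_kd_kz_{kv}\le qy_v,\qquad \varphi_{ve}\le u_ey_v,\qquad \sum_v\varphi_{ve}\le\lambda u_e. \tag{1}$$

Pricing asks for a shortest simple path through a given node, under nonnegative lengths. In an undirected graph this amounts to finding two disjoint paths from that node to the terminals, which is polynomial [18]. The ellipsoid method therefore gives an optimal solution with polynomial support. The same holds for the linear program of Section 6.5.

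**Definition 5.1.** A *residual solution* with congestion $\lambda\ge1$ is a nonnegative pair $(y,f)$ satisfying (1) and $m_k\le1$ for all $k$. Its *value* is $Y=\sum_vy_v$. A *partial routing* to $S$ is a nonnegative flow on simple paths, served at nodes of $S$. We write $s_k$ for the fraction of demand $k$ that it carries.

One round of the algorithm opens some services, sends part of the traffic to them, and leaves a residual solution of much smaller value.

**Theorem 5.1.** Assume $d_{\max}\le\min_e u_e$, and let $p,\rho$ be integers with $800\le p\le\rho\le\min\{p^2,n\}$. Given a residual solution with value $Y$ and congestion $\lambda$, one can compute in expected polynomial time

- a set $S$ of at most $7\rho Y$ nodes in the support of $y$,
- a partial routing to $S$, and
- a residual solution $(y',f')$, with $y'\le3y$ and $y'=0$ on $S$,

such that:

(a) the new residual solution has value at most $1000Y/p$ and congestion $3\lambda$;

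(b) $s_k+m'_k\ge m_k-60p/\rho$ for every demand $k$;

(c) the partial routing loads each service by at most $q$, and has congestion
$$O\big(\lambda\log(p\log n)\,(\rho+(\rho/p)\log n)\big).$$

The proof is given in Section 6.

### 5.2 The algorithm

*Proof of Theorem 3.1.* We take $\varepsilon\le1/4$ and obtain service load $(1+6\varepsilon)q+d_{\max}$, which suffices after rescaling $\varepsilon$. Define
$$b=\lceil240/\varepsilon\rceil,\qquad p_i=4000\,b^{2^i},\qquad \rho_i=2^ib\,p_i,\qquad \rho^*=\lceil24\varepsilon^{-2}\ln n\rceil.$$
By adding isolated nodes we may assume $\rho^*\le n$. Let $i^*$ be the first index with $\rho_{i^*}\ge\rho^*$. Then $2^{i^*}=O(\log\log n)$.

*Rounds.* Start from an optimal solution of the relaxation, and apply Theorem 5.1 with $(p_i,\rho_i)$ for $i=0,\dots,i^*-1$. Let $Y_i$ be the value before round $i$, so that $Y_0\le\mathrm{OPT}$.

Since $p_{i+1}=p_i^2/4000$, part (a) gives $\rho_{i+1}Y_{i+1}\le\rho_iY_i/2$. The rounds thus open at most $14\rho_0Y_0$ services, and no node is opened twice. By (b), each demand loses at most $\sum_i60/(2^ib)\le\varepsilon/2$. By (c), round $i$ has congestion $O(6^i\log n\log\log n)$. Since $\log_26<3$, the total congestion is $O(\log n\,(\log\log n)^4)$.

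*Last sampling.* In the final residual solution, open each node with $y_v>1/\rho^*$ and keep its flow. Open each other node independently with probability $\rho^*y_v$, and in that case divide its flow by $\rho^*y_v$. By (1), all these services have load at most $q$.

A sampled node carries at most $1/\rho^*$ of each demand and adds at most $u_e/\rho^*$ to each link $e$. By Chernoff bounds, with high probability each demand receives at least $m_k-\varepsilon/2$, and the congestion of this step is $O(3^{i^*})$. With probability at least $3/4$, at most $5\rho^*Y_{i^*}\le5\rho_0Y_0$ nodes are opened. Repeat the step until all of this holds.

We have opened $O(\rho_0Y_0)=O(\varepsilon^{-2})\mathrm{OPT}$ services, and every demand is served to extent at least $1-\varepsilon$. Rescale each demand to extent exactly one. Service loads are then at most $q/(1-\varepsilon)$.

*Single paths.* We use a theorem of Bansal [8, Theorem 1.2]. Suppose that an iterated rounding procedure preserves, at each step, at most $(1-\delta)n'$ linear forms in its $n'$ fractional variables. Then a polynomial randomized algorithm returns a 0–1 vector that has all the guarantees of the procedure and has the starting point as its mean. Moreover, every linear form satisfies Bernstein's inequality with the exponent divided by $20/\delta$.

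We apply it to the positive path variables, as in the scheduling application of [8]. Preserve the equation of each demand. The *excess* of a service is the sum of $1-x$ over its fractional variables $x$. Preserve the load of a service while its excess is above $1/(1-2\varepsilon)$.

If $d'$ demands have fractional variables, then $d'\le n'/2$ and the total excess is $n'-d'$. We therefore preserve at most $d'+(1-2\varepsilon)(n'-d')\le(1-\varepsilon)n'$ forms. The load of a service grows by at most $d_{\max}/(1-2\varepsilon)$, so it ends below $(1+6\varepsilon)q+d_{\max}$.

Since $d_k\le u_e$, Bernstein's inequality shows that, with high probability, the congestion at most doubles, up to an additive $O(\varepsilon^{-1}\log n)$. We repeat until this happens. ■

## 6 Analysis of a round

Call a node *heavy* if $y_v>1/(3\rho)$, and *light* if $0<y_v\le1/(3\rho)$. The round opens the heavy nodes and a random set $O$, which contains each light node independently with probability $\rho y_v$. It then solves one linear program.

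The constructions of Sections 6.1–6.4 serve only to prove that this program is feasible. They need not be efficient.

### 6.1 Requests, colors and prices

For a demand $k$, consider the following experiment. Each light node $v$ is listed independently with probability $z_{kv}/y_v$. If listed, it receives the path $P$ with probability $f_{kvP}/z_{kv}$.

Each outcome $j$ is a *request* of $k$. It has a list $\Lambda_j$, paths $P_{jv}$ for $v\in\Lambda_j$, and weight $w_j=d_k\Pr[j]$. We keep all the requests. Let $\psi_{ve}$ be the total weight of the requests with $v\in\Lambda_j$ and $e\in P_{jv}$. By (1), for light nodes $v$,
$$\sum_{j:\,v\in\Lambda_j}w_j\le q,\qquad \psi_{ve}\le u_e,\qquad \sum_vy_v\psi_{ve}\le\lambda u_e. \tag{2}$$

We generate $O$ as part of a coloring. Independently, each light node is *open*, a *test node* or an *anchor*, each with probability $\rho y_v$, and is otherwise uncolored. Call the three sets $O,T,A$, and let $C=O\cup T$. Given $(A,C)$, the set $O$ is a uniformly random subset of $C$.

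Let $L_j$ be the set of colored nodes of $\Lambda_j$, and let $H_j=\bigcup_{v\in L_j}P_{jv}$. Order the nodes of $H_j$ by Property 3.2, using a rule that depends only on $H_j$ and its terminals. Intervals always refer to this order.

Now fix $(A,C)$ and a nonzero vector of *prices*, consisting of lengths $\ell_e\ge0$ on the links and charges $\pi_c\ge0$ on the nodes of $C$. Put $\Phi=\sum_e\ell_eu_e+q\sum_c\pi_c$ and $K=4\lceil\log_2n\rceil+8$. The *budget* of request $j$ is
$$\alpha_j=\frac Kp\sum_{a\in L_j\cap A}\ell(P_{ja})+\ell(H_j)+\frac1p\sum_{c\in L_j\cap C}\pi_c+\frac{\Phi}{p\sum_kd_k}. \tag{3}$$

An anchor $a\in L_j$ is *short* for $j$ if $\ell(P_{ja})\le\alpha_j/K$. A node $c\in L_j\cap C$ is *cheap* for $j$ if $\pi_c\le\alpha_j$. At most $p$ anchors of $L_j$ are not short, and at most $p$ nodes of $L_j\cap C$ are not cheap.

Two short anchors $a,a'$ of $j$ are joined by a simple path in $P_{ja}\cup P_{ja'}$, of length at most $2\alpha_j/K$. We call it a *connector* of $j$.

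The *scale* of $j$ is the power of two $R$ with $R/2<\alpha_j\le R$. Since $d_{\max}\le\min\{q,u_e\}$ for all $e$, every budget lies between $\Phi/(n^2d_{\max})$ and $(Kn+3)\Phi/d_{\max}$. There are thus at most $\sigma=O(\log n)$ scales, where $\sigma$ depends only on $n$. Set $M=\lceil8\ln(\sigma p)\rceil$.

### 6.2 Windows

**Definition 6.1.** A *window* $W$ of request $j$ is an interval $[a,b]$ of $H_j$ with $a\prec b$. Its *closure* $\mathrm{cl}(W)$ consists of the nodes $c\in C$ with $\pi_c\le\alpha_j$ that lie on a simple $a$–$b$ path of $G$ of length at most $3\alpha_j$. A cheap node $c$ of $j$ is *central* in $W$ if each of $[a,c)$ and $(c,b]$ contains at least $p$ short anchors of $j$.

We write $I_H(W)$ for $I_H(a,b)$. By Property 3.2, all the nodes of $W$ belong to $I_{H_j}(W)$. In particular, central nodes belong to the closure.

The next property is the core of the algorithm. It says that few windows can each need a service of their own.

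**Property 6.1.** Let $W_1,\dots,W_s$ be windows of requests with nondecreasing budgets, and let $c_i$ be central in $W_i$. If $c_i\notin\mathrm{cl}(W_{i'})$ whenever $i<i'$, then $s\le4|A|/p$.

*Proof.* Write $H_i$ and $\alpha_i$ for the graph and the budget of the request of $W_i$. Let $X_i$ be its set of short anchors in $W_i$. By Property 3.1, a connector between two nodes of $X_i$ has all its nodes in $I_{H_i}(W_i)$. The nodes $c_i$ are distinct, so $s\le n$.

Call $i$ an *owner* if, on at least one side of $c_i$, no node of $X_i$ belongs to a set $X_{i'}$ with $i'>i$. Each owner has at least $p$ anchors on that side, and these groups are disjoint. So there are at most $|A|/p$ owners.

Build a multigraph on $\{1,\dots,s\}$ as follows. For each non-owner $i$, choose $a_i\prec c_i\prec b_i$ in $X_i$ such that each of $a_i,b_i$ belongs to a later set. Add an edge labeled $a_i$ from $i$ to a later index whose set contains $a_i$, and do the same for $b_i$.

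Suppose that $s>4|A|/p$. Then there are more than $3s/2$ edges. By the Moore bound [3], a graph on $s$ vertices with average degree at least three has a cycle of length at most $2\log_2s+1$. Our multigraph thus has a cycle of length at most $K/2$, possibly formed by two parallel edges.

Let $i$ be the smallest index on this cycle. Its two edges on the cycle are those labeled $a_i$ and $b_i$. At every other index of the cycle, join the labels of the two incident edges by a connector. This gives a walk in $G$ from $a_i$ to $b_i$, made of at most $K/2$ connectors of later indices.

The walk avoids $c_i$. Otherwise $c_i\in I_{H_{i'}}(W_{i'})$ for some $i'>i$, and since $\pi_{c_i}\le\alpha_i\le\alpha_{i'}$ we would have $c_i\in\mathrm{cl}(W_{i'})$.

Let $Q$ be a simple $a_i$–$b_i$ path through $c_i$ in $H_i$. The walk contains a path $Q'$ that joins the two components of $Q-c_i$ and has no internal node on $Q$. Together with a piece of $Q$, it forms a cycle $Z$ through $c_i$.

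Let $i'$ be the largest index whose connector has a link $xx'$ on $Q'$. Then
$$\ell(Z)\le\alpha_i+\frac K2\cdot\frac{2\alpha_{i'}}K\le2\alpha_{i'}.$$
We have $x,x'\in I_{H_{i'}}(W_{i'})$ and $c_i\in I_Z(x,x')$. Property 3.1 gives $c_i\in I_{H_{i'}\cup Z}(W_{i'})$, and this subgraph has length at most $3\alpha_{i'}$. Hence $c_i\in\mathrm{cl}(W_{i'})$, a contradiction. ■

We now deduce that a random half of $C$ serves almost all windows, even if some services become full.

**Property 6.2.** Fix a family of windows, and let $O$ be a uniformly random subset of $C$. Let $F\subseteq O$ depend arbitrarily on $O$, with $|F|\le4Y$. Call $W$ *starved* if $\mathrm{cl}(W)\cap O\subseteq F$. The expected number of nodes that are central in a starved window of the family is at most $124|A|/p+120Y$.

*Proof.* We may assume $|A|\ge p$, since otherwise no node is central. Run the following procedure, with fixed tie-breaking and starting from $X=\emptyset$.

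Among the windows that have $\mathrm{cl}(W)\cap X=\emptyset$ and an unexamined central node, take one of least budget. Examine one such node, and add it to $X$ if it belongs to $O\setminus F$. Stop when no window qualifies.

A window that ceases to qualify never qualifies again, so the budgets of the chosen windows do not decrease. The nodes added to $X$, with their windows, satisfy the hypothesis of Property 6.1. Hence $|X|\le4|A|/p$. Since $X\subseteq O\setminus F$, every central node of a starved window is examined.

Let $h=4|A|/p+4Y$ and let $t\ge30h$ be an integer. The first $t$ examined nodes are determined by the answers to the membership tests, at most $h$ of which are positive. There are thus at most $\sum_{i\le t/30}\binom ti\le2^{t/4}$ possibilities for this set of nodes.

If the procedure lasts $t$ steps, one of these fixed sets contains at most $h$ nodes of $O$. For each set, this has probability at most $2^{t/4}2^{-t}$. The procedure therefore lasts $t$ steps with probability at most $2^{-t/2}$, and its expected length is at most $30h+3$. ■

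### 6.3 Regions

We can afford to reserve a path to every node of a closure only when the closure is small. For large closures we use subsets of size $M$, called regions, which are shared among many requests. Requests with no short anchor are ignored here and in the construction of plans.

**Property 6.3.** Each request $j$ can be given a *root* $r_j\in N$, at distance at most $\alpha_j$ from all its short anchors, so that the following holds. At each scale, there are at most $2|A|$ distinct pairs $(v,r_j)$ with $v$ a short anchor of $j$.

*Proof.* Fix a scale $R$, and pick a short anchor $r$ of a request of this scale that has no root yet. Let $J_i$ be the set of rootless requests of this scale whose short anchors are all within distance $2iR/K$ of $r$. Let $A_i$ be the set of their short anchors. Then $A_1\neq\emptyset$, so $|A_{i+1}|\le2|A_i|$ for some $i$ with $1\le i\le\log_2n+1$.

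Give root $r$ to the requests of $J_{i+1}$, and repeat. The distances involved are at most $2(i+1)R/K\le R/2$.

Any rootless request of this scale with a short anchor in $A_i$ belongs to $J_{i+1}$, because of its connectors. So the sets $A_i$ chosen in different iterations are disjoint, and the number of pairs is at most $2|A|$. ■

**Definition 6.2.** Consider a scale $R$ and one of its pairs $(v,r)$. Fix a shortest path $U=(v_0,v_1,\dots)$ from $v_0=v$ to $r$. For $i\ge1$, let $B_i$ consist of the nodes $c\in C$ with $\pi_c\le R$ that lie on a simple $v$–$v_i$ path of length at most $6R$. If some $B_i$ has at least $M$ nodes, the *region* of $(v,r,R)$ is a fixed set of $M$ nodes of the first such $B_i$.

There are at most $2\sigma|A|$ triples $(v,r,R)$, and hence at most that many regions.

For each request $j$, follow a shortest path from $r_j$ to one of its short anchors until it first meets $H_j$. Call this initial piece $Z_j$, and call its last node $x_j$ the *pivot*. Note that $\ell(Z_j)\le\alpha_j$.

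The *left window* of $j$ is the largest window $[a,x_j]$ whose closure has at most $M$ nodes, if there is one. The *right window* $[x_j,b]$ is defined symmetrically. A short anchor $v\ne x_j$ lying in neither window is called *outer*. The window between an outer anchor and the pivot has more than $M$ nodes in its closure.

**Property 6.4.** Let $v$ be an outer anchor of a request $j$ of demand $k$, with scale $R$. Then the region of $(v,r_j,R)$ exists. Each of its nodes has charge at most $2\alpha_j$ and lies on a simple $o_k$–$t_k$ path of length at most $15\alpha_j$.

*Proof.* Let $H=H_j\cup Z_j\cup U$, so that $\ell(H)\le3\alpha_j$. Let $I=I_H(o_k,t_k)$, which contains all the nodes of $H_j$.

If $r_j\in I$, put $v^*=r_j$. Otherwise, the component of $H-I$ containing $r_j$ has exactly one neighbor in $I$, since two neighbors would contradict Property 3.1. Call this neighbor $v^*$. In both cases, $v^*$ is the last node in $I$ of every simple $v$–$r_j$ path of $H$.

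One such path goes from $v$ to $x_j$ inside $H_j$ and then follows $Z_j$. Since $x_j\in I$, it follows that $v^*\ne v$ and $x_j\in I_H(v,v^*)$. Another such path is $U$, so $v^*=v_h$ for some $h\ge1$.

Take $c$ in the closure of the window between $v$ and $x_j$, with a witnessing path $P$. Property 3.1 gives $c\in I_{H\cup P}(v,v_h)$, and $\ell(H\cup P)\le6R$. So $c\in B_h$. Hence $|B_h|>M$, and the region is a subset of some $B_i$ with $i\le h$.

We have $v_i\in I_H(v,v^*)\subseteq I$. If a node of $B_i$ has witnessing path $P'$, Property 3.1 therefore places it in $I_{H\cup P'}(o_k,t_k)$. This subgraph has length at most $3\alpha_j+6R\le15\alpha_j$. The charge of the node is at most $R\le2\alpha_j$. ■

### 6.4 Plans

The prices determine a *plan*, which reserves two kinds of simple $o_k$–$t_k$ paths for each request $j$ of a demand $k$.

- **Window paths.** For each node in the closure of the left or right window, reserve a path through it of length at most $4\alpha_j$, with weight 1. Such a path exists by Property 3.1.
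- **Region paths.** Select $\rho$ outer anchors, or all of them if there are fewer. For each selected anchor and each node of its region, reserve the path given by Property 6.4, with weight $4/(\rho M)$.

The plan's load on a link is the sum over $j$ of $w_j$ times the total weight of the paths of $j$ using that link. Its load on $c\in C$ is defined in the same way, counting only the region paths reserved for $c$. Put
$$b_e=\frac Kp\sum_{a\in A}\psi_{ae}+\sum_{v\in A\cup C}\psi_{ve}+u_e .$$

**Property 6.5.** For each $(A,C)$ there is a distribution over plans with expected load at most $100Mb_e$ on every link $e$, and at most $q/4$ on every node of $C$.

*Proof.* Associate with each plan the vector formed by its link loads divided by $M$ and by its node loads. Only finitely many such vectors occur.

A request has at most $2M$ window paths, and its region paths have total weight at most 4. So the inner product of any price vector with the vector of the plan it determines is at most
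$$\sum_jw_j\Big(\frac{2M\cdot4\alpha_j+4\cdot15\alpha_j}{M}+4\cdot2\alpha_j\Big)\le100\sum_jw_j\alpha_j\le100\Big(\sum_e\ell_eb_e+\sum_c\pi_c\frac{2q}p\Big),$$
where the last step uses (2) and (3).

If no convex combination of the vectors were dominated by the vector with entries $100b_e$ and $200q/p$, a separating hyperplane would give nonzero nonnegative prices contradicting this inequality. Finally, $200q/p\le q/4$. ■

Draw a plan from this distribution. It depends only on $(A,C)$, so $O$ is still a uniformly random subset of $C$. We *execute* the plan in two steps.

1. One after another, each request of a demand $k$ sends as much as it can, up to a fraction $m_k$ of its weight, on window paths to nodes of $O$. A node becomes *full*, and accepts no more traffic in this step, when it has received $q/4$.
2. Each request sends a fraction $4/(\rho M)$ on each of its region paths that was reserved for a node of $O$.

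Let $s_j$ be the total fraction sent by request $j$. Since $\sum_kd_km_k\le qY$, the set $F$ of full nodes has size at most $4Y$. If a request sends less than $m_k$ in step 1, its windows are starved.

A test node is *bad* if it is central in a starved left or right window. An anchor $v$ is *bad* if the region of some triple $(v,r,R)$ contains fewer than $M/4$ nodes of $O$. For a given region, this has probability at most $e^{-M/8}\le1/(\sigma p)$. By Property 6.2, and since $\mathbb E|A|\le\rho Y$ and $p\le\rho$,
$$\mathbb E[\text{number of bad nodes}]\le126\,\mathbb E|A|/p+120Y\le246\rho Y/p. \tag{4}$$

The next property says that a request is either served or has many bad nodes on its own list. Let $\Delta_j$ be the maximum, over the intervals of $H_j$, of the absolute difference between the numbers of anchors and of test nodes of $L_j$ in the interval.

**Property 6.6.** If $L_j$ contains $\beta_j$ bad nodes and $j$ is a request of demand $k$, then
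$$\rho s_j+\beta_j\ge\min\{\rho m_k,\ |L_j\cap A|-11p-6\Delta_j-1\}.$$

*Proof.* The claim is clear if $j$ has no short anchor, or if it sends $m_k$ in step 1. Otherwise its windows are starved, and their central test nodes are bad.

Consider a window containing $a$ anchors of $L_j$. It contains at least $a-\Delta_j$ test nodes of $L_j$, of which at most $p$ are not cheap. Those preceded in the window by fewer than $p$ short anchors lie in an interval with fewer than $2p$ anchors, so there are at most $2p+\Delta_j$ of them. The same holds at the other end. The window thus has at least $a-5p-3\Delta_j$ central test nodes. The two windows have no central node in common.

Among the anchors of $L_j$ outside the windows, all but at most $p+1$ are outer. Each selected outer anchor either is bad or contributes at least $1/\rho$ to $s_j$. If $\rho$ anchors are selected, then $\rho s_j+\beta_j\ge\rho\ge\rho m_k$. Otherwise all outer anchors are selected, and adding the contributions gives the claim. ■

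### 6.5 Proof of Theorem 5.1

Condition on $O$, and average over the rest of the coloring and over the plan. Let $S$ consist of $O$ and the heavy nodes.

*The new solution.* The partial routing is the average execution of the plan, plus the flow of $f$ that is served at nodes of $S$. For light $v\notin O$, set
$$y'_v=\Pr[v\text{ is bad}\mid O]/\rho,\qquad f'_{kvP}=f_{kvP}\,y'_v/y_v .$$
Set $y'$ and $f'$ to zero at all other nodes. A bad node is a test node or an anchor, so
$$y'_v\le\frac{2y_v}{1-\rho y_v}\le3y_v\le1.$$
Thus $(y',f')$ satisfies (1) with congestion $3\lambda$.

*Demands.* Fix a demand $k$, and let $\bar m=\sum_{v\notin S}z_{kv}$. Choose a request $j$ of $k$ with probability $w_j/d_k$, independently of the coloring and the plan. Then $\mathbb E\beta_j=\rho m'_k$.

The variable $|L_j\cap A|$ is a sum of independent indicators, with mean between $\rho\bar m$ and $\frac32\rho\bar m$. Therefore
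$$\mathbb E\big(\rho\bar m-|L_j\cap A|\big)^+\le\sqrt{3\rho/2}.$$

Given $j$, $O$ and $A\cup T$, the order on $H_j$ is fixed. Each node of $L_j\setminus O$ is then an anchor or a test node with equal probability, independently. The expected number of these nodes is at most $3\rho$. Doob's maximal inequality for the corresponding $\pm1$ walk gives $\mathbb E\Delta_j\le4\sqrt{3\rho}\le7\sqrt\rho$.

Since $\sqrt\rho\le p$, Property 6.6 yields
$$\mathbb Es_j+m'_k\ge\bar m-60p/\rho .$$
The flow kept at the nodes of $S$ adds $m_k-\bar m$, which proves (b).

*Services.* A heavy node has load at most $q$. A node $v\in O$ receives at most $q/4$ from window paths, at most $q/4$ from region paths, and at most $qy_v\le q/3$ from $f$.

*Links.* The load of link $e$ is at most $\lambda u_e+100M\,\mathbb E[b_e\mid O]$. By (2),
$$\mathbb E[b_e\mid O]\le\Big(\frac{3K\rho\lambda}{2p}+3\rho\lambda+1\Big)u_e+\sum_{v\in O}\psi_{ve}.$$

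*The choice of $O$.* The last sum has independent terms of size at most $u_e$, and mean at most $\rho\lambda u_e$. By a Chernoff bound, with probability at least $15/16$ it is at most $(6\rho\lambda+2\log_2n+4)u_e$ for all links simultaneously. This gives (c).

By (4) and Markov's inequality, $\sum_vy'_v\le984Y/p$ with probability at least $3/4$. Also, $|O|\le4\rho Y$ with probability at least $3/4$, and there are at most $3\rho Y$ heavy nodes. All the required conditions therefore hold together with probability greater than $1/3$.

*Computation.* Given $O$, consider as unknowns a partial routing to $S$ and values $y'_v\in[0,3y_v]$ for $v\notin S$, with $f'$ defined from $y'$ as above. Conditions (b) and (c), with the explicit constants just obtained, are linear in these unknowns. So is the bound $\sum_vy'_v\le984Y/p$. We resample $O$ until $|O|\le4\rho Y$ and this linear program is feasible.

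Next, round each ratio $y'_v/y_v$ up to a multiple of $1/n$. This adds at most $Y/p$ to the value, so (a) holds, and it keeps the numbers of polynomial size from round to round. Finally, if $m'_k>1$, scale down the residual flow of demand $k$ so that $m'_k=1$. This preserves (1), and it preserves (b) because $m_k\le1$. ■

## 7 Conclusions

On undirected networks where every demand fits on every link, VNFP-SP has a constant-factor approximation with nearly logarithmic link congestion and service load at most $(1+\varepsilon)q+d_{\max}$. Unless NP ⊆ BPP, logarithmic congestion is necessary for any constant factor. The proof also bounds the integrality gap of relaxation (1) by a constant, when the integer solution is allowed the same extra capacity.

Several questions remain open. The two bounds on congestion differ by a factor $(\log\log n)^4$, and we have not optimized the constants, which are large. Our counting argument requires equal installation costs, and our analysis uses $d_{\max}\le\min_e u_e$. It would be interesting to remove either assumption, and to treat demands that require different chains of functions.
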